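# The worst-case number of Tikhonov solves beyond the saturation of Morozov's principle

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model function methods choose a regularization parameter by solving the Tikhonov problem several times with the observed data. We determine how many such solves are needed to bring the squared error within a factor $\Lambda$ of the optimal order. The count is a worst case over linear problems with strongly convex penalties, noise level $\delta$, smoothness $\nu\in(0,2]$ and unknown source norm. For $\nu\le1$, $O(\ln\ln(1/\delta))$ solves suffice. For $\nu>1$, beyond the saturation of Morozov's principle, the number is
$$\Big(\frac{\nu(\nu-1)}{(\nu+1)^2}+o(1)\Big)\frac{\ln(1/\delta)}{\ln\Lambda}$$
as $\delta\to0$ and then $\Lambda\to\infty$. It is attained by a grid search that starts at the Morozov parameter. The lower bound holds already for the quadratic penalty with a nonnegativity constraint. It covers every deterministic method based on such solves, even with $\delta^{-o(1)}$ additional applications of the operator and its adjoint. The cost falls back to $O(\ln\ln(1/\delta))$ if the residual may be added to the data. The same is true for penalties with a Lipschitz gradient, with $\Lambda$ depending on the Lipschitz constant.

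## 1. Introduction

Tikhonov regularization of an ill-posed equation requires a parameter $\beta$, and a good value depends on the unknown solution. The regularized problem is therefore solved for several trial values, and these solves usually dominate the computation. At noise level $\delta$, a geometric grid of trial values has about $\ln(1/\delta)$ points. One would like to manage with far fewer.

Model function methods were designed for this purpose by Ito and Kunisch [8] and Kunisch and Zou [12]. They fit a simple function to the minimal value of the Tikhonov functional and use it to predict the next parameter. Xie and Zou [21] gave a globally convergent version for the Morozov and damped Morozov principles, and proposed carrying the approach over to other principles. It was later applied to heuristic rules [7, 13] and to the discrepancy principle with nonsmooth penalties [9].

Other principles are needed because Morozov's saturates early. Under the source condition $f^\dagger\in\operatorname{ran}(T^*T)^{\nu/2}$ it is order optimal only for $\nu\le1$, whereas Tikhonov regularization itself can be order optimal up to $\nu=2$ [2]. For the quadratic penalty the gap is closed by the rule of Raus [18] and Gfrerer [3] and by the monotone error rule [20]. Higher order rates are also known for convex constraints [16] and convex penalties [4, 19], and the balancing principle [14] gives a general way of adapting to unknown smoothness on a full grid. These works concern accuracy. We know of no earlier lower bound for the number of solves that the higher rates require under constraints.

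This paper shows that with constraints the grid cannot be avoided in the worst case. For nonnegative Tikhonov regularization, every method that solves only with the observed data and is order optimal for some $\nu>1$ needs a number of solves of order $\ln(1/\delta)$. This holds whatever principle or model function it uses, and however it combines the computed solutions. We also find the leading constant, which vanishes exactly at Morozov's saturation point.

The obstruction needs three ingredients: smoothness $\nu>1$, a nonsmooth penalty, and unchanged data. If any one of them is removed, $O(\ln\ln(1/\delta))$ solves suffice. In particular, adding the residual to the data reduces the cost exponentially.

Section 2 states the main theorem. Section 3 collects properties of the minimal cost functional, and section 4 gives the algorithms. The lower bound, which is the main contribution, is proved in section 5.

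## 2. Tikhonov regularization with a convex penalty

Let $T$ be a bounded linear operator from a real Banach space $X$ into a real Hilbert space $Y$. Let $Tf^\dagger=z$ and $\|z^\delta-z\|\le\delta<\frac12$. For a convex penalty $R:X\to[0,\infty]$ put
$$F(\beta;y)=\min_{f\in X}\Big\{\tfrac12\|Tf-y\|^2+\beta R(f)\Big\}.\tag{2.1}$$
We assume that the minimum is attained for all $\beta>0$ and $y\in Y$. Computing a minimizer is called a *solve*. Let $f_\beta$ be a minimizer for $y=z^\delta$, and write
$$r_\beta=z^\delta-Tf_\beta,\qquad p_\beta=r_\beta/\beta .$$
The optimality condition $T^*p_\beta\in\partial R(f_\beta)$ says that
$$D_\beta(g)=R(g)-R(f_\beta)-(p_\beta,Tg-Tf_\beta)\ge0\qquad\text{for all }g\in X.$$
As in [6, 10], we measure the error by the Bregman distance $E(\beta)=D_\beta(f^\dagger)$. A superscript $0$ marks the same quantities for the exact data $z$.

We call $R$ *strongly convex* if $X$ is a Hilbert space and $R-\frac12\|\cdot\|^2$ is convex. In that case $D_\beta(g)\ge\frac12\|g-f_\beta\|^2$, so $E$ controls the error in norm. A *nonnegative problem* is one in which $X$ is a Euclidean space, $\|T\|\le5$, and $R(f)$ equals $\frac12\|f\|^2$ if all entries of $f$ are nonnegative and $\infty$ otherwise.

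### Smoothness

Let $0<\nu\le2$ and $\rho\ge1$. A problem has *smoothness* $(\nu,\rho)$ if
$$R(f^\dagger)\le1,\qquad E^0(\beta)\le\rho\beta^\nu\quad\text{for all }\beta>0.\tag{2.2}$$
For $R=\frac12\|\cdot\|^2$, the second condition follows from $f^\dagger=(T^*T)^{\nu/2}w$ with $\|w\|^2\le2\rho$. Define
$$\beta_\rho=(\delta^2/\rho)^{1/(\nu+1)},\qquad \varepsilon_\rho=\frac{\delta^2}{\beta_\rho}=\rho\beta_\rho^\nu=\rho^{1/(\nu+1)}\delta^{2\nu/(\nu+1)}.$$
Then $\varepsilon_\rho$ is the classical optimal order of the squared error [2]. By lemma 3.3 below, one solve at $\beta_\rho$ attains this order. All further solves are the cost of not knowing $\beta_\rho$.

### The number of solves

A *fixed-data method* is given $X,Y,R,z^\delta,\delta$ and $\nu$, but not $\rho$. It accesses $T$ through solves with the data $z^\delta$: it names a parameter $\beta$ and receives $f_\beta$ and $Tf_\beta$. Each parameter may depend arbitrarily on the earlier answers. After at most $N$ solves it returns an arbitrary element $\hat f\in X$. Methods are deterministic unless stated otherwise. The model function algorithms of [9, 12, 21] are of this type.

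The method is *$\Lambda$-accurate* on a class of problems if
$$\tfrac12\|\hat f-f^\dagger\|^2\le\Lambda\varepsilon_\rho\tag{2.3}$$
for every $\rho\ge1$ and every problem in the class with smoothness $(\nu,\rho)$. Let $N(\delta,\nu,\Lambda)$ be the least $N$ for which a fixed-data method is $\Lambda$-accurate on all problems with strongly convex penalties. Define $N_+(\delta,\nu,\Lambda)$ in the same way for nonnegative problems. Finally, put
$$\theta(\nu)=\frac{\nu\max(\nu-1,0)}{(\nu+1)^2}.$$

**Theorem 2.1.** *There are absolute constants $C$ and $\delta_0>0$ such that, for $0<\nu\le2$, $\Lambda\ge14$ and $\delta\le\delta_0$,*
$$\frac{\theta(\nu)\ln(1/\delta)}{\ln\Lambda+14}-3\;\le\;N_+(\delta,\nu,\Lambda)\;\le\;N(\delta,\nu,\Lambda)\;\le\;\frac{\theta(\nu)\ln(1/\delta)}{\ln(\Lambda/7)}+C\ln\ln(1/\delta).$$

The upper bound follows from theorem 4.1. The lower bound follows from theorem 5.4, which also treats additional applications of $T$ and $T^*$, and randomized methods.

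## 3. Properties of the minimal cost functional

Each solve gives the number
$$W(\beta)=R(f_\beta)+\frac{\|r_\beta\|^2}{\beta}=\frac{2F(\beta;z^\delta)}{\beta}-R(f_\beta).$$
In terms of $W$,
$$D_\beta(g)=R(g)-W(\beta)+(p_\beta,z^\delta-Tg).\tag{3.1}$$
For $\alpha<\beta$ write $\Delta=W(\alpha)-W(\beta)$ and $d=\|p_\alpha-p_\beta\|$. Whenever $R(g)<\infty$, (3.1) gives
$$D_\beta(g)-D_\alpha(g)=\Delta-(p_\alpha-p_\beta,z^\delta-Tg).\tag{3.2}$$

**Lemma 3.1.** *Let $\alpha<\beta$ and $\sigma=1/\alpha-1/\beta$. Then*
$$\Delta\ge D_\beta(f_\alpha)+\frac{d^2}{\sigma},\qquad \Delta\ge\frac\alpha2\big(\|p_\alpha\|^2-\|p_\beta\|^2\big),\tag{3.3}$$
$$|E(\beta)-E(\alpha)-\Delta|\le\delta\sqrt{\sigma\Delta}.\tag{3.4}$$

**Proof.** Put $I=(p_\alpha-p_\beta,p_\alpha)$. Taking $g=f_\alpha$ and $g=f_\beta$ in (3.2) gives
$$\Delta=D_\beta(f_\alpha)+\alpha I,\qquad \Delta\le\beta(I-d^2).$$
Hence $\alpha I\le\beta(I-d^2)$, that is, $\alpha I\ge d^2/\sigma$. Also $2I\ge\|p_\alpha\|^2-\|p_\beta\|^2$. This proves (3.3). Taking $g=f^\dagger$ bounds the left side of (3.4) by $\delta d\le\delta\sqrt{\sigma\Delta}$. □

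The next lemma selects a good parameter from those already tried.

**Lemma 3.2.** *Let $\hat\beta$ maximize $W(\beta)-\delta^2/\beta$ over a finite set $\mathcal B\subset(0,\infty)$. Then $E(\hat\beta)\le E(\beta)+2\delta^2/\beta$ for all $\beta\in\mathcal B$.*

**Proof.** Let $\alpha<\beta$ belong to $\mathcal B$. If $\hat\beta=\alpha$, then $\Delta\ge\delta^2\sigma$, and (3.4) gives $E(\alpha)\le E(\beta)$. If $\hat\beta=\beta$, then $\Delta\le\delta^2\sigma$, and (3.4) gives $E(\beta)\le E(\alpha)+2\delta^2/\alpha$. □

We also need to separate the effect of the noise. Error splittings of this kind are discussed in [6].

**Lemma 3.3.** *For all $\beta>0$ we have $\|r_\beta-r^0_\beta\|\le\delta$ and $E(\beta)\le E^0(2\beta)+\delta^2/(2\beta)$. In particular, under (2.2),*
$$E(\beta)\le\rho(2\beta)^\nu+\frac{\delta^2}{2\beta},\qquad E(\beta_\rho)\le\tfrac92\varepsilon_\rho.\tag{3.5}$$

**Proof.** Monotonicity of $\partial R$ gives $(r_\beta-r_\beta^0,Tf_\beta-Tf^0_\beta)\ge0$. The two factors add up to $z^\delta-z$, which proves the first claim.

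Let $p=p_\beta$, $q=p^0_{2\beta}$ and $G=E(\beta)-E^0(2\beta)$. By (3.1),
$$D_\beta(g)-D^0_{2\beta}(g)=G+(p-q,z-Tg).$$
The choices $g=f_\beta$ and $g=f^0_{2\beta}$ give
$$G\le(q-p,\beta p+z-z^\delta),\qquad G\ge2\beta(q-p,q).$$
Twice the first inequality minus the second yields $G\le2\delta\|q-p\|-2\beta\|q-p\|^2\le\delta^2/(2\beta)$. □

### Adding the residual to the data

Define
$$H(\beta)=\min_g\Big\{\tfrac12\|Tg-z^\delta\|^2+\beta D_\beta(g)\Big\}.\tag{3.6}$$
Inserting (3.1) and completing the square, we find
$$H(\beta)=F(\beta;z^\delta+r_\beta)-F(\beta;z^\delta)-\|r_\beta\|^2 .$$
So $H(\beta)$ costs two solves, the second with changed data. The second solve is a step of the Bregman iteration [17], which Kindermann and Raik [11] used for heuristic rules. For $R=\frac12\|\cdot\|^2$, the quantity $2H(\beta)=\beta^3((TT^*+\beta)^{-3}z^\delta,z^\delta)$ is the Raus–Gfrerer functional.

The choices $g=f_\beta$ and $g=f^\dagger$ in (3.6) give
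$$H(\beta)\le\tfrac12\|r_\beta\|^2,\qquad H(\beta)\le\tfrac12\delta^2+\beta E(\beta).\tag{3.7}$$

**Lemma 3.4.** *For $\alpha<\beta$ we have $W(\alpha)-W(\beta)\le2H(\beta)/\alpha$. If $H(\beta)\le\frac12\tau^2\delta^2$ with $\tau>0$, then*
$$E(\beta)\le E(\alpha)+(\tau^2+\tau)\delta^2/\alpha .$$

**Proof.** Let $g$ be a minimizer in (3.6). By (3.2) and $d^2\le\Delta/\alpha$,
$$\Delta\le D_\beta(g)+d\,\|z^\delta-Tg\|\le D_\beta(g)+\frac\Delta2+\frac{\|z^\delta-Tg\|^2}{2\alpha}.$$
This gives the first claim. The second follows from (3.4). □

### The distance from the Morozov parameter to $\beta_\rho$

Put
$$L=\lceil2\log_2(1/\delta)\rceil,\qquad\Gamma=(1+8L)\,\delta^{-\max(\nu-1,0)/(\nu+1)}.$$

**Lemma 3.5.** *Assume (2.2). If $\beta=\delta^2$ or $\delta^2\le\beta\le\beta_\rho/\Gamma$, then $\|r_\beta\|\le2\delta$.*

**Proof.** By lemma 3.3 it suffices to show $\|r^0_\beta\|\le\delta$. From (3.1) we have
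$$\alpha\|p^0_\alpha\|^2\le W^0(\alpha)=R(f^\dagger)-E^0(\alpha)\le1\qquad\text{for all }\alpha>0.\tag{3.8}$$
This settles the case $\beta=\delta^2$.

In the other case $\beta_\rho\ge\delta^2$, and therefore $\beta\le\beta_\rho\le\bar\beta:=\rho^{-1/\nu}\le1$. The second inequality in (3.3), for exact data, gives
$$\|p^0_\alpha\|^2\le\|p^0_{2\alpha}\|^2+2E^0(2\alpha)/\alpha\le\|p^0_{2\alpha}\|^2+8\rho\alpha^{\nu-1}.$$
Starting from $\beta$, at most $L$ doublings reach a parameter that is at least $\bar\beta$. There (3.8) gives the bound $1/\bar\beta=\rho\bar\beta^{\nu-1}$. Hence
$$\|r^0_\beta\|^2\le(1+8L)\rho\beta^2\max(\beta^{\nu-1},\bar\beta^{\nu-1}).$$
For $\nu\le1$ the right side equals $(1+8L)\delta^2(\beta/\beta_\rho)^{\nu+1}\le\delta^2$. For $\nu>1$ it equals $(1+8L)\rho^{1/\nu}\beta^2$. This is also at most $\delta^2$, because $\rho\ge1$ implies $\rho^{1/\nu}\beta_\rho^2\le\delta^{4/(\nu+1)}$. □

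## 4. Two search algorithms

Let $\beta_k=2^k\delta^2$ for $0\le k\le L$, so that $\beta_L\ge1\ge\beta_\rho$. Consider a test which each index either passes or fails. Suppose that $0$ passes, and declare that $L+1$ fails. Bisection then finds, with at most $\lceil\log_2(L+1)\rceil$ tests, an index $k$ that passes while $k+1$ fails. The test need not be monotone. Carmon and Hinder [1] use bisection in this way to choose step sizes.

The first algorithm locates the Morozov parameter and scans the range above it.

**Search algorithm I**

Given $\nu\in(0,2]$ and $\Lambda\ge14$, set $Q=(\Lambda/7)^{(\nu+1)/\nu}$.

1. Find $k$ by bisection with the test $\|r_{\beta_k}\|\le2\delta$.
2. Solve at all points of $\mathcal B=\{\beta_kQ^i:0\le i\le\lceil\ln(2\Gamma)/\ln Q\rceil\}$.
3. Return $f_{\hat\beta}$, where $\hat\beta$ maximizes $W(\beta)-\delta^2/\beta$ over $\mathcal B$.

**Theorem 4.1.** *For every convex penalty as in section 2 and every problem of smoothness $(\nu,\rho)$, algorithm I gives $E(\hat\beta)\le\Lambda\varepsilon_\rho$. It uses only the data $z^\delta$, and the number of solves is at most*
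$$\frac{\theta(\nu)\ln(1/\delta)}{\ln(\Lambda/7)}+\log_2(L+1)+\ln(2+16L)+3 .$$

**Proof.** The count follows from $\ln Q>1$. By lemma 3.5 the index $0$ passes, and the index found satisfies $\beta_\rho\le2\Gamma\beta_k\le\max\mathcal B$.

If $\beta_k\le\beta_\rho$, then $\mathcal B$ contains a point $\beta$ with $Q^{-\nu/(\nu+1)}\le\beta/\beta_\rho\le Q^{1/(\nu+1)}$. Lemma 3.2 and (3.5) give
$$E(\hat\beta)\le4\rho\beta^\nu+\frac{5\delta^2}{2\beta}\le7Q^{\nu/(\nu+1)}\varepsilon_\rho=\Lambda\varepsilon_\rho .$$
If $\beta_k>\beta_\rho$, then (3.7) and lemma 3.4 with $\tau=2$ give $E(\beta_k)\le E(\beta_\rho)+6\varepsilon_\rho$. By lemma 3.2 and (3.5), $E(\hat\beta)\le13\varepsilon_\rho$. □

With a stronger test the scan becomes unnecessary.

**Search algorithm II**

1. Find $k$ by bisection with one of the following tests:
   - (a) $H(\beta_k)\le2\delta^2$;
   - (b) $\tilde H(\beta_k)\le8\delta^2$, where $\tilde H(\beta)=\beta\,(W(\beta/2)-W(\beta))$.
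2. Return $f_{\beta_k}$.

Neither version needs $\nu$ or $\rho$. Version (b) is a fixed-data method.

**Theorem 4.2.** *Algorithm II uses at most $2\lceil\log_2(L+1)\rceil+1$ solves. Let the problem have smoothness $(\nu,\rho)$.*

*(a) With test (a), $E(\beta_k)\le11\varepsilon_\rho$ for every convex penalty as in section 2.*

*(b) With test (b), $E(\beta_k)\le85\kappa\varepsilon_\rho$, provided that $R$ is strongly convex and has a $\kappa$-Lipschitz gradient on $X$, where $\kappa\ge1$.*

**Proof.** Each test costs two solves. Lemma 3.4 gives $\tilde H\le4H$. So the index $0$ passes both tests, by (3.7) and lemma 3.5, and failure of either test implies $H>2\delta^2$. If $k<L$, then (3.7) and (3.5) at $\beta=2\beta_k$ give $2\delta^2<\delta^2+\rho\beta(2\beta)^\nu$. Hence $\beta_k>\beta_\rho/4$, and this also holds if $k=L$.

If $\beta_k\le\beta_\rho$, (3.5) now gives $E(\beta_k)\le6\varepsilon_\rho$. If $\beta_k>\beta_\rho$ and $H(\beta_k)\le\frac12\tau^2\delta^2$, lemma 3.4 gives
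$$E(\beta_k)\le(\tfrac92+\tau^2+\tau)\varepsilon_\rho.\tag{4.1}$$
In case (a) we take $\tau=2$.

In case (b) we insert the extrapolated solution $g=2f_{\beta/2}-f_\beta$ (cf [5]) into (3.6). By (3.3),
$$\|z^\delta-Tg\|^2=\beta^2\|p_{\beta/2}-p_\beta\|^2\le\tilde H(\beta),$$
$$D_\beta(g)\le2\kappa\|f_{\beta/2}-f_\beta\|^2\le4\kappa D_\beta(f_{\beta/2})\le4\kappa\tilde H(\beta)/\beta .$$
Thus $H(\beta_k)\le36\kappa\delta^2$, and (4.1) applies with $\tau^2=72\kappa$. □

Under a constraint the extrapolated point may be infeasible, and the last step breaks down. The next section shows that no other fixed-data method can avoid the scan.

## 5. Examples that force a grid search

We first describe the idea. The examples have a quantity $s$ that is at least of order $\beta$, and a quantity $h$ that the noise drives up to order $\delta/\sqrt\beta$. An inequality $s/a+h/b\ge1$ therefore holds automatically for large and for small $\beta$. Only a solve in an intermediate window can tell whether the operator enforces it. Yet the exact solution has $s=0$, so enforcing the inequality moves it to $h=b$. We arrange many such inequalities with disjoint windows.

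### 5.1. The construction

We write $|\cdot|$ for the Euclidean norm and $u^\pm=\max(\pm u,0)$. Fix $\nu\in(1,2]$, $K\ge1$ and an integer $M\ge0$. Put
$$P=2(M+1)^3,\qquad\gamma=\sqrt K\,\delta,\qquad a_j=(2000K)^jP^2\delta,\qquad b_j=\gamma/\sqrt{a_j}.$$
Let $m$ be the largest integer with $a_m\le\delta^{2/(\nu+1)}$, and assume $m\ge2$. Then $a_1\le a_m\le\delta^{2/3}$, so $P^4a_m\le2000^{-2}$. Summing geometric series over $1\le j\le m$, we obtain
$$\sum_j\Big(\frac{\gamma^2}{a_j^2}+a_j\Big)\le P^{-4},\qquad m\gamma^2\le P^{-4},\qquad\sum_jb_j^2\le\frac{\delta}{4P}.\tag{5.1}$$

**Switches.** Let $\varphi_1,\dots,\varphi_{M+1}$ and $\psi_1,\dots,\psi_{M+2}$ be two orthonormal systems in $\mathbb R^{2M+2}$, with $\psi_1=e_1$. A *blocked switch* is a matrix
$$S=\sum_{l=1}^{M+1}\Big(\psi_l-\frac{l+1}{l}\psi_{l+1}\Big)\varphi_l^{\top}.\tag{5.2}$$
An *open switch* is the same matrix with the term containing $\psi_{M+2}$ omitted. In both cases $\|S\|\le3$, and telescoping gives
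$$(\zeta,\varphi_l)=l\sum_{i\le l}\frac{(S\zeta,\psi_i)}{i},\qquad l\le M+1.$$
By the Cauchy–Schwarz inequality, the nonzero singular values of $S$ are therefore at least $P^{-1/2}$. An open switch has $e_1$ in its range. The range of a blocked switch is orthogonal to $\sum_{l\le M+2}\psi_l/l$, so its squared distance from $e_1$ is at least $\frac12$.

Let $\pi(\beta)$ be the minimum of $|S\zeta-e_1|^2+\beta|\zeta|^2$. Let $\bar\zeta(\beta)$ be the minimizer and $\bar\zeta(0)$ its limit as $\beta\to0$. The singular value decomposition gives
$$|\bar\zeta(\beta)|\le P^{1/2},\qquad|\bar\zeta(\beta)-\bar\zeta(0)|\le\beta P^{3/2},\tag{5.3}$$
$$\pi(\beta)\le\beta P\ \text{ if $S$ is open},\qquad\pi(\beta)\ge\tfrac12\ \text{ if $S$ is blocked}.\tag{5.4}$$

**Inequalities.** Let $\alpha_i=4^i\delta$ for $1\le i\le n$, where $n$ is the largest index with $\alpha_n\le\delta^{1/2}$. For $\xi=(x,h,y)\in\mathbb R^3$ put $s=1-x$ and $v=\delta^{1/4}y$. For $\eta\in\{0,\delta\}$ define the affine functions
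$$\ell_{-1}=-s,\qquad\ell_0=v-\eta,\qquad\ell_i=\frac{\delta}{\alpha_i}s+\sqrt{\alpha_i}\,h-v\quad(1\le i\le n),$$
$$k_j=\gamma\Big(\frac s{a_j}+\frac h{b_j}-1\Big)\quad(1\le j\le m).$$
Collect them in a vector $A\xi+d^\eta$. Summing the squares of the coefficients and using (5.1), we find $\|A\|^2\le2$ and $|d^0|^2\le\frac65$ for $\delta\le\delta_0$. Here $\delta_0$ is an absolute constant, which we also take so small that $24\delta^{2/3}\le\delta^{1/2}$. Define
$$B=\begin{pmatrix}A/2\\(I-A^\top A/4)^{1/2}\end{pmatrix},\qquad c^\eta=\begin{pmatrix}d^\eta/2\\-(I-A^\top A/4)^{-1/2}A^\top d^\eta/4\end{pmatrix}.$$
Then $B^\top B=I$ and $B^\top c^\eta=0$. The linear map $d^\eta\mapsto c^\eta$ has norm at most $2^{-1/2}$. The vector $u=c^\eta+B\xi$ has the entries $\ell_i/2$ and $k_j/2$, followed by three more, and $|u|^2=|c^\eta|^2+|\xi|^2$.

**The operator.** The unknown is $f=(g,\omega,\zeta_1,\dots,\zeta_m)$, where $g$ has the same length as $u$, $\omega\in\mathbb R^m$ and $\zeta_j\in\mathbb R^{2M+2}$. The penalty is $\frac12\|f\|^2$, with the constraint that $\omega$ and all but the last three entries of $g$ are nonnegative. Let $Z\omega$ be the vector with $\omega_j$ in the position of $k_j$ and zeros elsewhere. For switches $S_1,\dots,S_m$ put
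$$Tf=\big((I-BB^\top)(g-Z\omega),\;S_1\zeta_1-\omega_1e_1,\;\dots,\;S_m\zeta_m-\omega_me_1\big).$$
The exact and noisy data are $z=(c^0,0,\dots,0)$ and $z^\delta=(c^\delta,0,\dots,0)$. We have $\|z^\delta-z\|\le\delta$ and $\|T\|^2\le12$. Only the switches vary between the examples.

To obtain a nonnegative problem, write each unconstrained entry as the difference of two nonnegative ones. Minimizers, and the exact solution, are then replaced by their positive and negative parts. Residuals and penalty values do not change, and by (3.1) neither does $E^0$. The new operator has norm at most $\sqrt{24}<5$. We carry out the calculations before this splitting.

### 5.2. The regularized solutions

**Lemma 5.1.** *Let $t=4\beta$ and $\chi_j=\pi_j/(1+\beta+\pi_j)$, where $\pi_j=\pi_j(\beta)$ belongs to $S_j$. For some $\xi$, with $u=c^\eta+B\xi$, the minimizer for the data $(c^\eta,0,\dots,0)$ is*
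$$g=\frac{u^+}{1+\beta},\qquad\omega_j=\frac{k_j^-/2}{1+\beta+\pi_j},\qquad\zeta_j=\omega_j\bar\zeta_j(\beta),\tag{5.5}$$
*except that $g=u/(1+\beta)$ in the last three entries. The first block of the residual is $u-g+Z\omega$. The point $\xi$ satisfies*
$$(1+t)s=t+\sum_{i\ge1}\frac\delta{\alpha_i}\ell_i^-+\sum_j\chi_j\frac\gamma{a_j}k_j^-,\tag{5.6}$$
$$th=\sum_{i\ge1}\sqrt{\alpha_i}\,\ell_i^-+\sum_j\chi_j\sqrt{a_j}\,k_j^-,\tag{5.7}$$
$$t\delta^{-1/2}v=(\eta-v)^+-\sum_{i\ge1}\ell_i^-.\tag{5.8}$$
*In particular, $s\ge t/(1+t)$, $h\ge0$ and $k_j^-\le\gamma$.*

**Proof.** The squared norm of the first block of the residual is $\min_\xi|c^\eta+B\xi-g+Z\omega|^2$. So we may minimize twice the Tikhonov functional jointly over $f$ and $\xi$.

Fix $\xi$. Minimization over $\zeta_j$ gives the term $\pi_j\omega_j^2$, and the remaining problem separates over the entries of $u$. Its solution is (5.5). An entry with value $u_*$ contributes

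- $\beta u_*^2/(1+\beta)$ if it is nonnegative or is one of the last three;
- $u_*^2$ if it is negative and belongs to some $\ell_i$;
- $u_*^2(\beta+\pi_j)/(1+\beta+\pi_j)=u_*^2(\beta+\chi_j)/(1+\beta)$ if it is negative and belongs to $k_j$.

After multiplication by $4(1+\beta)$ and removal of a constant, the sum is
$$\sum_{i\ge-1}(\ell_i^-)^2+\sum_j\chi_j(k_j^-)^2+t|\xi|^2 .$$
Its derivative in $s$ vanishes when $s^++ts$ equals the right side of (5.6). This forces $s>0$ and gives (5.6). The derivatives in $h$ and $y$ give (5.7) and (5.8). □

Define the disjoint windows $I_j=(2a_{j-1},2a_j)$, $1\le j\le m$.

**Lemma 5.2.** *For the noisy data and arbitrary switches, $k_j>0$ whenever $4\beta\notin I_j$. Consequently $f_\beta$ and $Tf_\beta$ depend on at most one switch, namely the one whose window contains $4\beta$.*

**Proof.** If $t\ge2a_j$, then $s\ge t/(1+t)>a_j$, and so $k_j>0$.

Now let $t\le2a_{j-1}$, and put $\mu=\max(t,\delta)$. Then $\mu\le a_j/(1000K)\le\delta^{2/3}$. Put $w=\sum_{i\ge1}\ell_i^-$. If $v\le0$, then $w=0$ and (5.8) is violated. It is also violated if $v\ge\delta$. Thus $0<v<\delta$, and (5.8) gives
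$$w\le\delta\le w+2v.\tag{5.9}$$
By (5.6) and (5.1),
$$t/2\le s\le t+\delta/4+\sum_ib_i^2\le3\mu/2.$$

If $\ell_i<0$ for some $i\ge1$, then $\delta s/\alpha_i<v<\delta$, so $\alpha_i>s$. Since also $\alpha_i\ge4\delta$, we get $\alpha_i\ge\mu/2$. Equation (5.7) therefore gives $w\le\sqrt{2\mu}\,h$.

Choose $i$ with $6\mu\le\alpha_i<24\mu$. Then $w\ge-\ell_i\ge v-\delta/4-5\sqrt\mu\,h$. Inserting this into (5.9) yields
$$\delta\le3w+\delta/2+10\sqrt\mu\,h\le\delta/2+15\sqrt\mu\,h .$$
Hence $h\ge\delta/(30\sqrt\mu)>b_j$, and again $k_j>0$.

By (5.5), $\omega_j$ and $\zeta_j$ vanish for every $j$ with $4\beta\notin I_j$. So $f_\beta$ is the unique minimizer among the vectors with these components zero. On such vectors $T$ does not involve the corresponding switches. □

Say that a problem is *of type $j$* if $S_j$ is blocked and all other switches are open. For such a problem let $\xi^\dagger=(1,b_j,0)$ and $u^\dagger=c^0+B\xi^\dagger$. Define $f^\dagger$ by
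$$g^\dagger=(u^\dagger)^+,\qquad\omega_i^\dagger=k_i(\xi^\dagger)^-/2,\qquad\zeta_i^\dagger=\omega_i^\dagger\bar\zeta_i(0),$$
with $g^\dagger=u^\dagger$ in the last three entries.

**Lemma 5.3.** *In a problem of type $j$ we have $Tf^\dagger=z$, $R(f^\dagger)\le1$ and $B^\top(g^\dagger-Z\omega^\dagger)=\xi^\dagger$. Moreover, with $C_0=3\cdot10^4$,*
$$E^0(\beta)\le C_0\max(1,b_j^2a_j^{-\nu'})\,\beta^{\nu'}\qquad\text{for all }\beta>0,\ 0<\nu'\le2.$$

**Proof.** Write $a=a_j$ and $b=b_j$. For $\eta=0$ all $\ell_i$ are nonnegative at $\xi^\dagger$, so $g^\dagger-Z\omega^\dagger=u^\dagger$. Since $k_j(\xi^\dagger)=0$, we have $\omega_j^\dagger=0$. The other switches are open, so $Tf^\dagger=z$. By (5.1), $|\omega^\dagger|\le P^{-2}$, and hence
$$\|f^\dagger\|^2=|u^\dagger|^2+|\zeta^\dagger|^2\le\tfrac35+1+b^2+P^{-3}\le2 .$$
For $\beta\ge1$ the error bound follows from $E^0(\beta)\le R(f^\dagger)$. From now on let $\beta\le1$.

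*Step 1: the point $\xi$.* For $\eta=0$, equation (5.8) excludes both $v>0$ and $v<0$. So $v=0$, and $\ell_i\ge0$ for all $i\ge0$. By (5.4), $\chi_j\ge\frac15$ and $\chi_i\le tP$ for $i\ne j$. By (5.1), the open switches contribute at most $tP\sum_ib_i^2\le t$ to (5.6), and at most $2tP\gamma\sqrt{a_m}\le2tPa_mb\le tb/2$ to (5.7).

If $k_j\ge0$, it follows that $h\le b/2$. If $k_j<0$, then $h<b$ by the definition of $k_j$. In both cases (5.7) gives $\chi_j\sqrt a\,k_j^-\le tb$. Therefore
$$s\le2t+tb^2/a\le3t,\qquad b-h=\frac{bs}a-\frac{k_j}{\sqrt a}\le\frac{8tb}a .$$
Thus $\sigma:=|\xi-\xi^\dagger|+\beta$ satisfies
$$\sigma\le13\beta+b\min(1,32\beta/a).\tag{5.10}$$

*Step 2: the error in norm.* By (5.1), the map $\xi\mapsto(k_1,\dots,k_m)$ has Lipschitz constant at most $P^{-2}$. From (5.3)–(5.5) and $\omega^\dagger_j=0$ we obtain
$$|g-g^\dagger|\le|u-u^\dagger|+\beta|u^\dagger|\le2\sigma,$$
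$$|\omega-\omega^\dagger|\le P^{-2}|\xi-\xi^\dagger|+2P\beta|\omega^\dagger|\le2\sigma/P,$$
$$|\zeta-\zeta^\dagger|\le P^{1/2}|\omega-\omega^\dagger|+\beta P^{3/2}|\omega^\dagger|\le3\sigma.$$
Hence $\|f^0_\beta-f^\dagger\|^2\le17\sigma^2$.

*Step 3: the Bregman distance.* Let $\lambda=f^0_\beta-T^*p^0_\beta$ be the multiplier of the sign constraints. It vanishes on the unconstrained entries and on the positive entries of $f^0_\beta$. Thus
$$E^0(\beta)=\tfrac12\|f^0_\beta-f^\dagger\|^2+(\lambda,f^\dagger).$$
We compute $\lambda$ from the residual in lemma 5.1. On the entry of $g$ belonging to $\ell_i$ it equals $\ell_i^-/(2\beta)$. This is nonzero only for $i=-1$, where $g^\dagger$ vanishes. The entries of $g^\dagger$ and $\omega^\dagger$ belonging to $k_j$ also vanish.

For $i\ne j$, put $u_*=k_i(\xi)/2$ and $u_*^\dagger=k_i(\xi^\dagger)/2$. The multiplier equals $(u_*^--\omega_i)/\beta\le2Pu_*^-$ on the corresponding entry of $g$, and $u_*^+/(1+\beta)$ on $\omega_i$. These two entries contribute at most
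$$2P\big(u_*^-(u_*^\dagger)^++u_*^+(u_*^\dagger)^-\big)\le2P(u_*-u_*^\dagger)^2 .$$
Summing over $i$ gives $(\lambda,f^\dagger)\le2P^{-3}|\xi-\xi^\dagger|^2\le2\sigma^2$. Altogether, by (5.10),
$$E^0(\beta)\le11\sigma^2\le22\big(169+1024\,b^2a^{-\nu'}\big)\beta^{\nu'}.\qquad\square$$

### 5.3. The lower bound

**Theorem 5.4.** *Let $1<\nu\le2$, $\Lambda\ge1$ and $\delta\le\delta_0$.*

*(a) Suppose that a deterministic method uses at most $N$ solves with the data $z^\delta$ and at most $M$ applications of $T$ or $T^*$ to vectors of its choice. If it is $\Lambda$-accurate on the nonnegative problems, then*
$$N\ge\frac{\theta(\nu)\ln(1/\delta)-4\ln(M+1)}{\ln\Lambda+14}-3 .$$

*(b) Suppose that a randomized fixed-data method uses at most $N$ solves and no further applications of $T$ or $T^*$. If, for every $\rho\ge1$, it achieves (2.3) with probability at least $q$ on each nonnegative problem of smoothness $(\nu,\rho)$, then*
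$$N\ge q\,\frac{\theta(\nu)\ln(1/\delta)}{\ln\Lambda+14}-3 .$$

**Proof.** Take $K=(6400\Lambda)^{(\nu+1)/\nu}$, and take $M=0$ in case (b). Let $U$ be the fraction in (a). We may assume $U\ge3$. We have
$$m=\left\lfloor\frac{\frac{\nu-1}{\nu+1}\ln(1/\delta)-2\ln P}{\ln(2000K)}\right\rfloor .$$
Multiply numerator and denominator by $\nu/(\nu+1)\le\frac23$. The denominator becomes at most $\ln\Lambda+14$, and the subtracted term at most $4\ln(M+1)+1$. Hence $m>U-\frac{15}{14}$. In particular $m\ge2$, so the construction applies.

We first show that no output is acceptable for two different types. Since $b_j^2a_j^{-\nu}=K\delta^2a_j^{-\nu-1}\ge1$, lemma 5.3 shows that a problem of type $j$ has smoothness $(\nu,\rho_j)$ with $\rho_j=C_0K\delta^2a_j^{-\nu-1}$. For this value,
$$\Lambda\varepsilon_{\rho_j}=\Lambda C_0^{1/(\nu+1)}K^{-\nu/(\nu+1)}b_j^2<b_j^2/32 .$$
So (2.3) requires $\|\hat f-f^\dagger\|<b_j/4$. The second entry of $B^\top(g-Z\omega)$ is a linear functional of $f$ that does not depend on the switches. Its norm is at most $2$ after the splitting, and its value at $f^\dagger$ is $b_j$. Its value at an acceptable output must therefore lie in $(b_j/2,3b_j/2)$. These intervals are disjoint.

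(b) Fix the orthonormal systems in (5.2) and the random choices of the method. Run the method with all switches open. It visits at most $N$ windows. By lemma 5.2, the run is the same on the problem of type $j$ for every unvisited window $I_j$. Its output is acceptable for at most one of these problems. The method thus succeeds on at most $N+1$ of the $m$ problems. Averaging over the random choices gives $qm\le N+1$, which proves (b).

(a) We choose the switches during the run, using the resisting oracle technique of Nemirovsky [15]. An application of $T$ or $T^*$ multiplies each $S_j$, or its transpose, by one query vector.

At the $l$th application, $l\le M$, we choose $\varphi_l$ and $\psi_{l+1}$ for each switch that is not yet fixed. Every vector that we choose extends its orthonormal system and is orthogonal to all query vectors received so far for that switch, including the current one. The dimension $2M+2$ leaves room for this. The answer is then determined by the first $l$ summands of (5.2), and is the same for an open and a blocked switch.

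When the method requests a solve with $4\beta\in I_j$ and $S_j$ is not yet fixed, we complete its two systems in the same way and declare it open. By lemma 5.2 this determines the answer to the solve. Later products with this switch are answered truthfully.

If $N\le m-2$, at least two switches, $S_i$ and $S_j$, are still undeclared at the end. Complete all systems. Both the problem of type $i$ and the problem of type $j$ agree with all answers given, and the output fails on one of them. Hence $N\ge m-1\ge U-3$. □

Theorems 4.1 and 5.4(a) together prove theorem 2.1.

**Remark 5.5.** The inequalities in lemma 5.2 are strict and persist for nearby $\beta$. So theorem 5.4 remains true if each solve also returns all existing derivatives of $f_\beta$ and $F$ with respect to $\beta$. Model functions of higher order are therefore covered.

**Remark 5.6.** The same order of cost arises if $\rho=C_0$ is known and the exponent is unknown. Use the construction with $\nu=2$, $M=0$ and $K=(6400\Lambda)^2$, and define $\nu_j\in(1,2]$ by $a_j^{\nu_j+1}=K\delta^2$. By lemma 5.3, a problem of type $j$ has smoothness $(\nu_j,C_0)$, and the corresponding right side of (2.3) is again below $b_j^2/32$. A fixed-data method that achieves (2.3) for all these exponents therefore needs at least $m-1$ solves. For fixed $\Lambda$ this is of order $\ln(1/\delta)$.

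These are worst-case statements about exact solves. The examples depend on $\delta$, and the numerical constants make the lower bound an asymptotic one. It does not rule out fast convergence on particular problems, such as those computed in [21]. We have not proved that the $\ln\ln(1/\delta)$ upper bounds are optimal.
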